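\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\crit}{\operatorname{crit}}
\newcommand{\Acc}{\operatorname{Acc}}

\begin{document}

\title{A Telescoping Proof of Kong's Mini-Batch Counterexample to Last-Iterate Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Kong's theorem that mini-batch stochastic approximation, applied to two convex piecewise-affine functions on $\R$ with suitable stepsizes $\alpha_k=o(1/\log k)$, can stay in $[-1,1]$ and almost surely accumulate at every point of that interval. While the iterates avoid a given dyadic point $z$, the quantity $(2-|w_k-z|)^2$ gains at least $\alpha_k^2/3$ per step on average. Since it never exceeds $4$, the point must be visited if $\sum_k\alpha_k^2=\infty$. The proof needs no block decomposition, cover-time estimate, strong Markov property, or Borel--Cantelli lemma. It applies to all nonincreasing dyadic stepsizes that tend to zero and are not square summable, including Kong's.
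\end{abstract}

\section{Introduction}\label{sec:introduction}

To minimize an average $J=\frac1n\sum_{i=1}^nf_i$ of locally Lipschitz definable functions, Bolte and Pauwels \cite{BP} analyze the recursion
\begin{equation}\label{eq:recursion}
    w_{k+1}=w_k-\alpha_kd_k,
    \qquad
    d_k\in G_{B_k}(w_k),
    \qquad
    G_B(x):=\frac1{|B|}\sum_{i\in B}D_i(x).
\end{equation}
Here $D_i$ is a definable conservative field for $f_i$, and the mini-batches $B_0,B_1,\dots$ are drawn independently and uniformly from the nonempty subsets of $\{1,\dots,n\}$. They work with bounded iterates and with stepsizes satisfying
\begin{equation}\label{eq:BP-step}
    \alpha_k=o(1/\log k).
\end{equation}
Kong \cite[Theorem~2.1]{Kong} refuted their conjecture \cite[Remark~12]{BP} that the iterates then converge. In Kong's example, the accumulation set is almost surely a whole interval of minimizers.

The proof in \cite{Kong}, which is the only earlier one we know, holds the stepsize constant on long blocks and estimates the time a reflected random walk takes to visit both ends of a lattice. It solves two hitting-time recurrences and joins them by the strong Markov property. It then applies Markov's inequality on successive epochs of each block, so that the failure probabilities are summable and the Borel--Cantelli lemma applies. We replace all of these steps by one telescoping sum. The sum does not require a constant stepsize, so there are no block lengths to tune, and it reaches interior points directly.

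The functions, the selector, and the use of nested dyadic lattices to confine the iterates (Lemma~\ref{lem:lattice}) are due to Kong. Summing the increments of a square until a walk reaches a target is a classical device. It gives the duration of the gambler's ruin game and the necessity of the variance condition in Kolmogorov's three-series theorem \cite[Chapter~12]{Williams}, and it is standard in Lyapunov-function and drift analysis \cite{GKK,MPW}. What we add is a square for which this device proves Kong's theorem outright. For earlier, deterministic examples of pathological subgradient dynamics, see \cite{DD,RZ}.

\vspace*{1em}
\noindent\textit{Notation}. We write $\partial f$ for the subdifferential of a convex function $f:\R\to\R$. It agrees with the Clarke subdifferential and is a conservative field for $f$ \cite[Section~3.2]{BP}. The set of subsequential limits of $\{w_k\}$, which is always closed, is $\Acc(\{w_k\})$. The indicator of an event $A$ is $\one_A$. A \emph{dyadic point} is a number $j2^{-m}$ with $j,m\in\Z$.

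\vspace*{1em}
\noindent\textit{Organization}. The example and the theorem are in Section~\ref{sec:construction}, and the proof is in Section~\ref{sec:proof}. Section~\ref{sec:discussion} adds two complements that the proof does not use.

\section{Construction and main result}\label{sec:construction}

In this section we recall the example of \cite{Kong}, tabulate its directions, and state the theorem.

Take $n=2$ and
\[
    \phi(x):=\max\{|x|-1,0\},
    \qquad
    f_1(x):=\phi(x)+x,
    \qquad
    f_2(x):=\phi(x)-x.
\]
Both summands are convex and piecewise affine, so $D_1:=\partial f_1=\partial\phi+1$ and $D_2:=\partial f_2=\partial\phi-1$ are semialgebraic conservative fields. Averaging gives $J=\phi$ and $D_J:=(D_1+D_2)/2=\partial\phi$. Hence
\begin{equation}\label{eq:crit}
    \crit_J:=\{x:0\in D_J(x)\}=[-1,1],
    \qquad
    J=0\ \text{ on }[-1,1].
\end{equation}

Each $B_k$ is one of $\{1\}$, $\{2\}$, $\{1,2\}$, with probability $1/3$ each. The direction in \eqref{eq:recursion} is
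\begin{equation}\label{eq:selector}
    d_k=g_{B_k}(w_k),
    \qquad
    g_B(x):=\text{the point of $G_B(x)$ nearest to $0$}.
\end{equation}
On $[-1,1]$, the batch fields and the selected directions are
\begin{equation}\label{eq:table}
\begin{array}{c|cc|cc|cc}
 &\multicolumn{2}{c|}{x=-1}&\multicolumn{2}{c|}{-1<x<1}&\multicolumn{2}{c}{x=1}\\
B & G_B & g_B & G_B & g_B & G_B & g_B\\ \hline
\{1\}   & [0,1]   & 0  & \{1\}  & 1  & [1,2]  & 1\\
\{2\}   & [-2,-1] & -1 & \{-1\} & -1 & [-1,0] & 0\\
\{1,2\} & [-1,0]  & 0  & \{0\}  & 0  & [0,1]  & 0
\end{array}
\end{equation}
Thus the three batches move an interior iterate by $-\alpha_k$, $\alpha_k$, and $0$. At an endpoint, one batch moves the iterate inward by $\alpha_k$ and the other two leave it in place.

\begin{theorem}\label{thm:main}
Let $\{\alpha_k\}_{k\ge0}$ be any deterministic nonincreasing sequence with
\begin{equation}\label{eq:steps}
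    \alpha_k\in\{1,\tfrac12,\tfrac14,\dots\},
    \qquad
    \alpha_k\to0,
    \qquad
    \sum_k\alpha_k^2=\infty.
\end{equation}
Then the iterates defined by \eqref{eq:recursion}, \eqref{eq:selector}, and $w_0=0$ satisfy
\[
    |w_k|\le1\quad\text{for all }k,
    \qquad
    \Acc(\{w_k\})=[-1,1]=\crit_J\quad\text{almost surely}.
\]
In particular, with probability one they fail to converge, while $J$ is constant on their accumulation set. Furthermore, there is such a sequence $\{\alpha_k\}$ that also satisfies \eqref{eq:BP-step}.
\end{theorem}

This contains \cite[Theorem~2.1]{Kong}, which asserts the same conclusions for some deterministic nonincreasing positive sequence satisfying \eqref{eq:BP-step}. The sequence used there repeats the value $2^{-m}$ exactly $32m4^m$ times for $m=1,2,\dots$, so it too satisfies \eqref{eq:steps}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

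We check that the iterates stay on a lattice in $[-1,1]$, and then that they keep returning to every dyadic point. Both lemmas assume the hypotheses of the theorem.

\begin{lemma}[Confinement]\label{lem:lattice}
For every $k$, we have $w_k\in\alpha_k\Z\cap[-1,1]$.
\end{lemma}

\begin{proof}
The claim holds for $w_0=0$; assume it for $w_k$. Since $\pm1\in\alpha_k\Z$, the point $w_k$ is either an endpoint or at distance at least $\alpha_k$ from both endpoints. In either case \eqref{eq:table} gives $w_{k+1}\in\alpha_k\Z\cap[-1,1]$. Finally, $\alpha_k\Z\subseteq\alpha_{k+1}\Z$ because $\alpha_k/\alpha_{k+1}$ is an integer.
\end{proof}

The next lemma contains the telescoping sum.

\begin{lemma}[Recurrence]\label{lem:recurrence}
Let $z\in[-1,1]$ be a dyadic point. Almost surely, $w_k=z$ for infinitely many $k$.
\end{lemma}

\begin{proof}
Fix any $t$ large enough that $z\in\alpha_t\Z$. It suffices to show that the event $A:=\{w_k\ne z\text{ for all }k\ge t\}$ has probability zero. For $k\ge t$, put
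\[
    A_k:=\{w_j\ne z\text{ for }t\le j\le k\}\supseteq A,
    \qquad
    u_k:=2-|w_k-z|\in[0,2].
\]
On $A_k$, the numbers $w_k$ and $z$ are distinct points of $\alpha_k\Z$, so the next step cannot jump over $z$. By \eqref{eq:table}, the average of $u_{k+1}^2$ over the three values of $B_k$ is therefore
\begin{align*}
    \tfrac13\bigl[(u_k+\alpha_k)^2+u_k^2+(u_k-\alpha_k)^2\bigr]
        &=u_k^2+\tfrac23\alpha_k^2 &&\text{if }|w_k|<1,\\
    \tfrac13\bigl[(u_k+\alpha_k)^2+u_k^2+u_k^2\bigr]
        &\ge u_k^2+\tfrac13\alpha_k^2 &&\text{if }|w_k|=1.
\end{align*}
Since $B_k$ is independent of $w_0,\dots,w_k$, it follows that
\begin{equation}\label{eq:drift}
    \E\bigl[\one_{A_k}(u_{k+1}^2-u_k^2)\bigr]\ge\tfrac13\alpha_k^2\,\Pp(A_k).
\end{equation}
The events $A_k$ decrease. Hence, on every sample path and for every $T>t$, the sum $\sum_{k=t}^{T-1}\one_{A_k}(u_{k+1}^2-u_k^2)$ telescopes to $u_r^2-u_t^2\le4$ for some $r\in\{t,\dots,T\}$. Summing \eqref{eq:drift} gives
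\[
    \frac{\Pp(A)}3\sum_{k=t}^{T-1}\alpha_k^2\le4.
\]
The sum diverges as $T\to\infty$, so $\Pp(A)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:lattice} gives $|w_k|\le1$, so $\Acc(\{w_k\})$ is a closed subset of $[-1,1]$. By Lemma~\ref{lem:recurrence}, it almost surely contains all of the countably many dyadic points of $[-1,1]$. These are dense, so $\Acc(\{w_k\})=[-1,1]$ almost surely, which rules out convergence. The statements about $\crit_J$ and $J$ are \eqref{eq:crit}.

For the last assertion, round $(k+1)^{-1/2}$ up to an integer power of $2$ and call the result $\alpha_k$. This sequence is nonincreasing, starts at $\alpha_0=1$, and obeys
\[
    (k+1)^{-1/2}\le\alpha_k<2(k+1)^{-1/2}.
\]
It therefore satisfies both \eqref{eq:steps} and \eqref{eq:BP-step}.
\end{proof}

\section{Concluding remarks}\label{sec:discussion}

Kong's proof also shows that, for the stepsizes of \cite{Kong}, almost surely every late block visits its whole lattice. This too follows from \eqref{eq:drift}. The numbers $p_k:=\E[\one_{A_k}(5-u_k^2)]$ satisfy $\Pp(A_k)\le p_k\le5\,\Pp(A_k)$ and
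\[
    p_{k+1}\le\E\bigl[\one_{A_k}(5-u_{k+1}^2)\bigr]
    \le p_k-\tfrac13\alpha_k^2\,\Pp(A_k)
    \le\bigl(1-\tfrac1{15}\alpha_k^2\bigr)p_k.
\]
Hence $\Pp(A_T)\le5\exp\bigl(-\frac1{15}\sum_{k=t}^{T-1}\alpha_k^2\bigr)$. The squared stepsizes of Kong's $m$th block add up to $32m$, and its lattice has $2^{m+1}+1$ points. The path of that block thus misses some lattice point with probability at most $5(2^{m+1}+1)e^{-2m}$. These bounds are summable, and the first Borel--Cantelli lemma gives the claim.

The condition $\sum_k\alpha_k^2=\infty$ in \eqref{eq:steps} is necessary, by the standard argument of Robbins and Siegmund \cite{RS}. Suppose that the series converges and the other hypotheses hold. Lemma~\ref{lem:lattice} is unaffected, and \eqref{eq:table} shows that $(w_k-s)^2+\sum_{j\ge k}\alpha_j^2$ is a nonnegative supermartingale for $s=\pm1$. Nonnegative supermartingales converge almost surely, and hence so does $4w_k=(w_k+1)^2-(w_k-1)^2$. Among nonincreasing stepsizes in $\{1,\frac12,\frac14,\dots\}$ that tend to zero, the iterates of this example therefore converge almost surely if and only if the stepsizes are square summable.

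\end{document}
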